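\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PiH}{\Pi_{\mathrm H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

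\title{Indecomposable Non-Rectangular Robust MDPs:\\
Exact Shortfall Exponents and the Price of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite robust Markov decision process whose adversary fixes one kernel for all time. Wang and Si showed that, under weak communication, having to learn this kernel costs nothing in long-run expected reward. We determine what it costs in reliability. The shortfall exponent is the best exponential decay rate that one horizon-independent policy can guarantee, under every kernel, for the probability that the average reward fails to exceed a target. We find this exponent exactly for every indecomposable ambiguity set and every target above the level that can be secured with certainty. This covers all sets of kernels that share a support and are irreducible under every stationary policy, with no rectangularity, convexity or compactness. The formula optimizes over two risk-aversion profiles, one convex and one concave, on the convex hull of the log-kernels. For compact indecomposable sets and such targets below the robust value, we also find the best exponent among robust optimal policies and among policies with sublinear regret. Two-kernel examples show that the minimax identity fails, that the classical duality with risk-sensitive control has a gap, and that all robust optimal policies can be exponentially less reliable than necessary.
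\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) asks for a policy that performs well under every transition kernel in an ambiguity set $\cP$. Most of the theory requires $\cP$ to be rectangular, that is, a product over states or state-action pairs. Likelihood regions and factor models usually lack this structure, and the robust Bellman equation does not describe them.

Wang and Si \cite{WS} found another route for the average-reward criterion. If the adversary commits to one kernel and the kernels are weakly communicating, the controller can learn. Every online reinforcement learning (RL) policy is then robust optimal, and the robust value $\alpha^*$ is what the controller would get if it were told the kernel. They also observed that this criterion says little about performance at finite times, and studied the expected cumulative deviation from $\alpha^*$, which they call the transient value.

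A controller experiences a single trajectory, however, and a guarantee in expectation leaves open how often that trajectory is bad. Given a target $c$, one would like
\begin{equation}\label{eq:intro}
P_\mu^{\pi,p}\left(\frac1T\sum_{t=0}^{T-1}r(X_t,A_t)\le c\right)\le e^{-\eta T+o(T)}\qquad\text{for every }p\in\cP,
\end{equation}
with $\eta$ as large as possible. What is the best $\eta$? Is learning still free, and is it still the right thing to do?

For a known kernel, the standard approach is to solve a risk-sensitive control problem with risk aversion $\theta$, apply Chernoff's bound, and optimize over $\theta$. Under ambiguity one cannot simply estimate the kernel and then do the same. Misleading data and poor rewards both have exponentially small probability, so the two errors compete at the same order, and the most likely way to fail can combine them.

We solve the problem for indecomposable ambiguity sets (Definition~\ref{def:indec}) and targets above the level that can be secured with certainty. Let $\cL$ be the convex hull of $\{\log p:p\in\cP\}$. Let $J(\theta,\ell)$ be the Chernoff exponent of the classical risk-sensitive problem with the sub-stochastic kernel $e^\ell$. The supremum of the rates $\eta$ in \eqref{eq:intro} is
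\begin{equation}\label{eq:introformula}
\sup_{\substack{f\ge0\text{ convex}\\ g\ge0\text{ concave}}}\ \inf_{\ell\in\cL}\ \inf_{\theta\in\{f(\ell),\,g(\ell)\}\cup[f(\ell),\,g(\ell)]}J(\theta,\ell),
\end{equation}
where the interval is empty if $f(\ell)>g(\ell)$. The formula also describes a policy. The controller tracks a least favorable $\ell\in\cL$. It uses risk aversion $f(\ell)$ while it is ahead of the target and $g(\ell)$ while it is behind.

\subsection{Review of Relevant Literature}

\textbf{Robust MDPs:} The rectangular theory goes back to \cite{Iyengar,NE,WKR}; see \cite{GPV} for average rewards. The closest work is \cite{WS}. We use its model, and we borrow its idea of letting a Dirichlet mixture likelihood ratio trigger switches between policies. A Bayesian minimax approach to a fixed unknown kernel is developed in \cite{Static}. These papers evaluate policies by expected reward.

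\textbf{Large deviation control:} Risk-sensitive MDPs originate with Howard and Matheson \cite{HM}. Hata, Nagai and Sheu \cite{HNS} and Nagai \cite{Nagai} proved, for known diffusion models, that the optimal downside exponent is dual to a risk-sensitive value. Formula \eqref{eq:introformula} reduces to the finite-state form of this duality when $\cP$ is a singleton. Exponential moments under an unknown model are studied in \cite{DPS,Merhav}. Example~\ref{ex:dual} shows that optimizing Chernoff bounds does not give the shortfall exponent under ambiguity.

\textbf{Tails of learning algorithms:} Fan and Glynn \cite{FG} showed that bandit algorithms optimized for expected regret have heavy regret tails. Komiyama, Tsuchiya and Honda \cite{KTH} studied minimax error exponents for identifying a best arm. We are not aware of an earlier exact minimax exponent for the accumulated reward over a general class of controlled Markov chains.

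\textbf{Tools:} Geometric mixtures are familiar from Chernoff's work on testing \cite{Chernoff}. Steering many likelihoods at once is an approachability problem in the sense of Blackwell \cite{Blackwell}, as in repeated games with incomplete information \cite{AM}. Our target set, on which either the reward is high or every kernel is implausible, is not convex. Blackwell's half-space criterion therefore does not apply; see \cite{Spinat} for an abstract criterion for general sets. Our potential function builds on the usual analysis of follow-the-regularized-leader \cite{SS}. Indecomposability is a dominion condition of the kind used in nonlinear Perron--Frobenius theory \cite{AGH}.

\subsection{Contributions and Organization}

Section~\ref{sec:model} states the standing assumption on the ambiguity set and the target. Under it, Theorem~\ref{thm:main} establishes \eqref{eq:introformula}. The upper bound, in Section~\ref{sec:exponent}, reads $f$ and $g$ off an arbitrary policy. Section~\ref{sec:policy} constructs deterministic policies that come within any $\epsilon$ of the bound, uniformly over kernels and horizons. Corollary~\ref{cor:profile} lets the required exponent vary with the kernel. Example~\ref{ex:oracle} shows that learning has a positive price, and Example~\ref{ex:dual} shows that two different profiles can be necessary.

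Section~\ref{sec:RL} returns to the policies of \cite{WS}. When moreover $\cP$ is compact and $c<\alpha^*$, Theorem~\ref{thm:RL} gives the exact exponent for robust optimal policies and for online RL policies. Each requirement adds one constraint on $f$. Example~\ref{ex:conflict} shows that this constraint can strictly lower the exponent, which never happens for a known kernel.

Indecomposability is stronger than weak communication, and we leave the general weakly communicating case open. We make no claim that the suprema over policies are attained or that the formulas can be evaluated efficiently.

\section{Canonical Construction and the Robust Shortfall Problem}\label{sec:model}

Let $S$ and $A$ be finite, let $r:S\times A\to[0,1]$, and let $\cP$ be a nonempty set of kernels $p(s'|s,a)$. A policy $\pi\in\PiH$ assigns an action distribution $\pi_t(\cdot|h_t)$ to each history $h_t=(s_0,a_0,\dots,s_t)$. Together with an initial law $\mu$ and a kernel $p$, it determines the law $P_\mu^{\pi,p}$ of $(X_t,A_t)_{t\ge0}$. The policy may depend on $\cP$, $r$ and the target, but not on $p$ or on a horizon.

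For a target $c\in[0,1]$, define the \emph{surplus}
\[
Z_T:=\sum_{t=0}^{T-1}\big[r(X_t,A_t)-c\big].
\]
Its increments lie in $[-1,1]$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\begin{definition}[Shortfall Exponent]
For a policy $\pi$ and a class $\Pi\subseteq\PiH$, let
\[
I(\mu,\pi,p):=\liminf_{T\to\infty}-\frac1T\log P_\mu^{\pi,p}(Z_T\le0),
\qquad
I(\mu,\Pi,\cP):=\sup_{\pi\in\Pi}\inf_{p\in\cP}I(\mu,\pi,p).
\]
\end{definition}

\begin{definition}[Indecomposability]\label{def:indec}
Suppose all $p\in\cP$ have the same support $\cE\subseteq S\times A\times S$. For $D\subseteq S$, let $\Pre(D)$ be the set of states at which some action has all its successors in $D$. We call $\cP$ \emph{indecomposable} if it has such a common support and $\Pre(D)=D$ only for $D=\varnothing$ and $D=S$.
\end{definition}

A set with common support is indecomposable if every deterministic stationary policy $\Delta:S\to A$ induces an irreducible chain. In particular, every set of strictly positive kernels qualifies. The condition also holds if the successors of $(s,a)$ do not depend on $s$, as in bandit problems.

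Let $\cP$ be indecomposable and let $R$ be a recurrent class of a stationary policy. Then $R\subseteq\Pre(R)$, so the iterates $\Pre^k(R)$ increase to a fixed point, which must be $S$. Thus
\begin{equation}\label{eq:reach}
\text{from any state, the controller can reach $R$ with certainty within $|S|$ steps.}
\end{equation}
In particular $\cP$ is weakly communicating. We write $\alpha_p$ for the optimal gain of $p$ and $\alpha^*:=\inf_{p\in\cP}\alpha_p$.

Each $\Delta:S\to A$ defines a graph with edges $s\to s'$ for $(s,\Delta(s),s')\in\cE$. Let $c_0$ be the maximum over $\Delta$ of the smallest mean reward of a cycle in this graph. Decomposing a path into cycles shows that a maximizing $\Delta$ ensures $Z_T\ge(c_0-c)T-|S|$. The exponent is therefore infinite for $c<c_0$. We do not treat the borderline value $c=c_0$.

\begin{assumption}\label{as:main}
The set $\cP$ is indecomposable and $c_0<c\le1$.
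\end{assumption}

This assumption is in force for the rest of the paper.

\subsection{Dynamic Programming for Risk-Sensitive MDPs with Sub-Stochastic Kernels}

Regard $\log p$ as a vector in $\R^\cE$ and set
\[
\cL:=\conv\{\log p:p\in\cP\}.
\]
For $\ell\in\cL$, the kernel $e^\ell$, extended by zero outside $\cE$, is a geometric mean of members of $\cP$. It is sub-stochastic by the arithmetic--geometric mean inequality. For $\theta\ge0$ define
\begin{equation}\label{eq:J}
M_\Delta^{\theta,\ell}(s,s'):=e^{\ell(s,\Delta(s),s')}\,e^{-\theta[r(s,\Delta(s))-c]},
\qquad
J(\theta,\ell):=-\log\min_{\Delta:S\to A}\spr\big(M_\Delta^{\theta,\ell}\big),
\end{equation}
where $\spr$ is the spectral radius. Sub-stochasticity gives $J(0,\ell)\ge0$. Every $\Delta$ has a cycle of mean reward at most $c_0$, and the spectral radius is at least the geometric mean of the entries along a cycle. Hence
\begin{equation}\label{eq:Jdown}
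J(\theta,\ell)\le\|\ell\|_\infty-\theta(c-c_0).
\end{equation}

Let $N_T\in\mathbb Z_{\ge0}^\cE$ count the first $T$ transitions. Given $(\mu,\pi)$ and a function $F\ge0$ of the history up to time $T$, put
\[
W_T^\ell[F]:=\sum_{h_T}\mu(s_0)\Big(\prod_{t<T}\pi_t(a_t|h_t)\Big)e^{\ip{\ell}{N_T}}F(h_T),
\]
summing over histories whose transitions lie in $\cE$. For an event $B$ we write $W_T^\ell(B)=W_T^\ell[\one_B]$. Then $W_T^{\log p}=E_\mu^{\pi,p}$ and $W_T^\ell[1]\le1$. By H\"older's inequality, $W_T^\ell[F]$ is log-convex in $\ell$, and so is any sum of such terms.

The next lemma says that no policy beats $J$, from any state. It is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
For each $\theta\ge0$ and $\ell\in\cL$ there is $\kappa\in(0,1]$ such that
$W_n^\ell[e^{-\theta Z_n}]\ge\kappa\,e^{-nJ(\theta,\ell)}$
for all $n\ge0$, all $\mu$ and all $\pi\in\PiH$.
\end{lemma}

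\section{The Optimal Shortfall Exponent}\label{sec:exponent}

\subsection{Risk Profiles and the Main Formula}

\begin{definition}[Risk Profiles]
A \emph{profile pair} $(f,g)$ consists of a convex $f:\cL\to[0,\infty)$ and a concave $g:\cL\to[0,\infty)$. Its value is
\[
V(f,g):=\inf_{\ell\in\cL}\ \inf_{\theta\in\Theta(\ell)}J(\theta,\ell),
\qquad
\Theta(\ell):=\{f(\ell),g(\ell)\}\cup\{\theta:f(\ell)\le\theta\le g(\ell)\}.
\]
Let $V^*$ be the supremum of $V(f,g)$ over all profile pairs.
\end{definition}

Taking $f=g=0$ shows that $V^*\ge0$, and \eqref{eq:Jdown} shows that $V^*<\infty$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for every initial law $\mu$,
\[
I(\mu,\PiH,\cP)=V^*.
\]
Moreover, for every $\epsilon>0$ there are a deterministic policy $\pi$ and a constant $C$ such that
\[
P_\mu^{\pi,p}(Z_T\le0)\le Ce^{-(V^*-\epsilon)T}\qquad\text{for all }p\in\cP,\ T\ge0\text{ and }\mu.
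\]
\end{theorem}

The same argument describes the trade-offs between the exponents at different kernels.

\begin{corollary}\label{cor:profile}
Under Assumption~\ref{as:main}, let $b:\cP\to\R$ be bounded above. Then
$\sup_{\pi\in\PiH}\inf_{p\in\cP}[I(\mu,\pi,p)-b(p)]$
equals $V^*$ computed with $\conv\{\log p+b(p)\one:p\in\cP\}$ in place of $\cL$.
\end{corollary}

Both proofs are completed in Section~\ref{sec:proofmain}.

\subsection{Failure of the Minimax Identity and of Risk-Sensitive Duality}

For $\cP=\{p\}$, Theorem~\ref{thm:main} gives the familiar exponent $\sup_{\theta\ge0}J(\theta,\log p)$. We now show what changes with two kernels. In our examples the reward depends only on the state, and the law of the next state depends only on the action. They all have $c_0=0$ and satisfy Assumption~\ref{as:main}. Applying the matrices in \eqref{eq:J} to the positive vector $e^{-\theta[r(\cdot)-c]}$ gives
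\begin{equation}\label{eq:Jbandit}
J(\theta,\ell)=-\log\min_{a}\sum_{s'}e^{\ell(a,s')-\theta[r(s')-c]}.
\end{equation}

\begin{example}[Learning Has a Price]\label{ex:oracle}
Let $S=\{0,1\}$, $r(s)=s$, $A=\{-1,1\}$ and $c=1/2$. For $\beta>0$, let $\cP$ consist of the two kernels $p^{\pm}(1|a)=1/(1+e^{\mp a\beta})$. Then $\cL=\{\ell_\xi:|\xi|\le1\}$, where
\[
e^{\ell_\xi(a,s')}=\frac{e^{a\xi\beta(s'-1/2)}}{2\cosh(\beta/2)},
\qquad
J(\theta,\ell_\xi)=\log\cosh\frac\beta2-\log\cosh\frac{\theta-\beta|\xi|}{2}.
\]
If a concave function $g$ of $\xi$ stays within $d$ of $\beta|\xi|$, then $d\ge g(0)\ge\frac12[g(-1)+g(1)]\ge\beta-d$. So $d\ge\beta/2$, and $f=g=\beta/2$ is optimal. Therefore
\[
I(\mu,\PiH,\cP)=\log\cosh(\beta/2)-\log\cosh(\beta/4).
\]
A controller who knows the kernel obtains $\log\cosh(\beta/2)$. The fraction lost to learning tends to $1/4$ as $\beta\to0$ and to $1/2$ as $\beta\to\infty$. The natural guess $\inf_{\ell\in\cL}\sup_\theta J(\theta,\ell)$ also equals $\log\cosh(\beta/2)$, so it is not the exponent either.
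\end{example}

Chernoff's bound suggests a different guess, in which the risk aversion may depend on the kernel:
\[
I_{\mathrm{Ch}}:=\sup_{\pi\in\PiH}\inf_{p\in\cP}\sup_{\theta\ge0}\ \liminf_{T\to\infty}-\frac1T\log E_\mu^{\pi,p}e^{-\theta Z_T}\ \le\ I(\mu,\PiH,\cP).
\]

\begin{example}[A Duality Gap]\label{ex:dual}
Let $S=\{-1,1,8\}$, $r(y)=(y+1)/9$, $c=1/9$, $A=\{-1,1\}^2$ and $\beta\ge9$. For an action $(\sigma,\tau)$ put $d_{\sigma,\tau}(\xi):=3+\tau(1+\sigma\xi)$. There are two kernels, indexed by $\xi=\pm1$:
\[
p^\xi(y|\sigma,\tau)=\exp\big(-\beta\,[\,8+\sigma\xi/2-y\,d_{\sigma,\tau}(\xi)\,]\big),\qquad y=\pm1.
\]
The remaining mass, which exceeds $1/2$, is placed on $y=8$. The exponents are affine in $\xi$, so the same expression gives $e^{\ell_\xi}$ at $y=\pm1$ along the whole segment $\cL=\{\ell_\xi:|\xi|\le1\}$. By \eqref{eq:Jbandit}, $|J(9\beta\vartheta,\ell_\xi)-\beta j(\vartheta,\xi)|\le\log3$, where
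\[
j(\vartheta,\xi):=\max_{\sigma,\tau}\min\big\{8\vartheta,\ 8+\sigma\xi/2-|\vartheta-d_{\sigma,\tau}(\xi)|\big\}.
\]
Choosing $\sigma$ with $\sigma\xi=|\xi|$ shows that $j\ge8$ at $\vartheta=4+|\xi|$ and at $\vartheta=2-|\xi|$. The pair $f=9\beta(4+|\xi|)$, $g=9\beta(2-|\xi|)$ has $f>g$, so $V^*\ge8\beta-\log3$.

On the other hand, no affine function $\vartheta(\xi)$ has $j(\vartheta(\xi),\xi)>31/4$ at all of $\xi=-1,0,1$. The inequality at $\xi=0$ puts $\vartheta(0)$ at distance less than $1/4$ from $\{2,4\}$. The inequalities at $\xi=\pm1$ force $\sigma\xi=1$ and put $\vartheta(\pm1)$ at distance less than $3/4$ from $\{1,5\}$. Their average $\vartheta(0)$ is then at distance less than $3/4$ from $\{1,3,5\}$, a contradiction.

Now suppose a policy has $E_\mu^{\pi,p^{\pm1}}e^{-\theta_\pm Z_T}\le e^{-\eta T+o(T)}$. Let $\theta(\xi)$ interpolate $\theta_\pm$ affinely. H\"older's inequality gives the same bound for $W_T^{\ell_\xi}[e^{-\theta(\xi)Z_T}]$, so $J(\theta(\xi),\ell_\xi)\ge\eta$ for all $\xi$ by Lemma~\ref{lem:growth}. Consequently
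\[
I_{\mathrm{Ch}}\le\tfrac{31}{4}\beta+\log3<8\beta-\log3\le I(\mu,\PiH,\cP).
\]
A pair with $f=g$ is affine, so two different profiles are needed here.
\end{example}

\subsection{Upper Bound: Extracting the Profiles from a Policy}

We spread the weight of all histories, at all times, along the surplus axis. Its growth rate to the right will give $f$, and its decay rate to the left will be $g$.

\begin{proposition}\label{prop:upper}
Let $\pi\in\PiH$ and $0\le\eta<\inf_{p\in\cP}I(\mu,\pi,p)$. There is a profile pair with $V(f,g)\ge\eta$ such that
\begin{equation}\label{eq:extra}
\sup_T\ e^{\eta T}\,W_T^\ell\big[e^{-\theta Z_T^+}\big]<\infty\qquad\text{for all }\ell\in\cL\text{ and }\theta>f(\ell).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $k\in\mathbb Z$ define
\[
\Gamma_\ell(k):=\sum_{T\ge0}e^{\eta T}\,W_T^\ell\big(\lceil Z_T\rceil=k\big),
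\qquad
B_\ell:=\sum_{k\le0}\Gamma_\ell(k)=\sum_{T\ge0}e^{\eta T}\,W_T^\ell(Z_T\le0).
\]
By the choice of $\eta$, $B_{\log p}<\infty$ for each $p\in\cP$. Log-convexity gives $B_\ell<\infty$ on all of $\cL$.

\medskip\noindent\textbf{Step 1: $\Gamma_\ell(k)$ grows at most exponentially in $k$.}
By \eqref{eq:Jdown}, choose $\theta_1>0$ with $J(\theta_1,\ell)\le-1$, and let $\kappa_1$ be the constant from Lemma~\ref{lem:growth}. For $k\ge1$ let $n=n_k:=\lceil\theta_1k+\log(2/\kappa_1)\rceil$. For every policy and initial state,
\[
2e^{\theta_1k}\le W_n^\ell[e^{-\theta_1Z_n}]\le e^{\theta_1k}+e^{\theta_1n}\,W_n^\ell(Z_n\le-k).
\]
Hence $W_n^\ell(Z_n\le-k)\ge e^{-\theta_1n}$. Apply this to the continuation of $\pi$ after each history with $\lceil Z_T\rceil=k$. The resulting histories have $Z_{T+n}\le0$. Summing over $T$ gives $\Gamma_\ell(k)\le e^{\theta_1n_k}B_\ell$.

\medskip\noindent\textbf{Step 2: the profiles and the interval between them.}
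Let
\[
\varphi_\pm(\ell):=\limsup_{k\to\infty}\frac1k\log\Gamma_\ell(\pm k).
\]
We have $\varphi_+<\infty$ by Step 1, and $\varphi_-\le0$ because $B_\ell<\infty$. Both are upper limits of convex functions, and hence convex with values in $[-\infty,\infty)$.

For $\theta\ge0$ we have
\begin{equation}\label{eq:round}
e^{-\theta\lceil z\rceil}\le e^{-\theta z}\le e^{\theta}e^{-\theta\lceil z\rceil}.
\end{equation}
Lemma~\ref{lem:growth} therefore gives $\kappa\sum_Te^{T[\eta-J(\theta,\ell)]}\le e^\theta\sum_k\Gamma_\ell(k)e^{-\theta k}$. Thus
\begin{equation}\label{eq:sum}
\sum_{k\in\mathbb Z}\Gamma_\ell(k)e^{-\theta k}<\infty\quad\Longrightarrow\quad J(\theta,\ell)\ge\eta.
\end{equation}
The series converges whenever $\varphi_+(\ell)<\theta<-\varphi_-(\ell)$. By \eqref{eq:Jdown}, this cannot hold for all large $\theta$, so $\varphi_-(\ell)>-\infty$. Hence
\[
f:=\max\{\varphi_+,0\},\qquad g:=-\varphi_-
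\]
is a profile pair, and $J(\theta,\ell)\ge\eta$ for $f(\ell)<\theta<g(\ell)$. For $\theta>f(\ell)$, the terms in \eqref{eq:extra} sum to at most $B_\ell+e^\theta\sum_{k\ge1}\Gamma_\ell(k)e^{-\theta k}<\infty$.

\medskip\noindent\textbf{Step 3: the two endpoints.}
We must show $J(\theta,\ell)\ge\eta$ at $\theta=f(\ell)$ and $\theta=g(\ell)$, even when the series in \eqref{eq:sum} diverges for every $\theta$. If $\varphi_+(\ell)<0$, the series converges at $\theta=0=f(\ell)$, which settles that endpoint. In the remaining cases the endpoint is $\theta=\sigma\varphi_\sigma(\ell)\ge0$ for a sign $\sigma$. Put
\[
y_k:=\Gamma_\ell(\sigma k)\,e^{-\theta\sigma k}\quad(k\ge1),\qquad\text{so that}\qquad\limsup_{k\to\infty}\frac1k\log y_k=0.
\]
Continue each history with $\lceil Z_T\rceil=\sigma k$ for $n=\lfloor k/2\rfloor$ steps. The rounded surplus moves by at most $n$, so it keeps its sign. Apply Lemma~\ref{lem:growth} to the continuations, sum over $T$ and use \eqref{eq:round}. This yields
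\[
\kappa\,e^{n[\eta-J(\theta,\ell)]}\,y_k\le e^\theta\sum_{|i-k|\le n}y_i.
\]
Take logarithms, divide by $k$ and pass to the upper limit. The left side gives $[\eta-J(\theta,\ell)]/2$, and the right side gives at most $0$. Hence $J(\theta,\ell)\ge\eta$.
\end{proof}

\section{A Policy with Near-Optimal Shortfall Exponent}\label{sec:policy}

Fix a profile pair, a number $0\le\eta\le V(f,g)$, and $\epsilon>0$. We construct a policy under which any shortfall is accompanied by exponentially strong evidence against \emph{every} kernel in $\cP$. Such evidence against the true kernel is exponentially unlikely. Constants denoted by $C$ may change from line to line. They never depend on the true kernel, the initial law, the time or the history.

\subsection{Construction of the Policy}

The construction has three ingredients, whose proofs are in Appendices~\ref{app:dom}--\ref{app:smooth}. The first removes the need for compactness.

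\begin{lemma}\label{lem:dom}
There is a nonempty compact convex set $K\subseteq\cL$ on which $f$ and $g$ are Lipschitz, and such that every $\ell\in\cL$ satisfies $\ell\le\ell'+\epsilon\one$ for some $\ell'\in K$.
\end{lemma}

The second measures evidence. Divide time into blocks of length $n$. The \emph{mixture likelihood} $\mathsf q$ of a block is the average of $\prod q(s_{t+1}|s_t,a_t)$, the product running over the block, when the rows $q(\cdot|s,a)$ are independent and uniform on the simplex over $S$. Let $Q_j$ be the product of the mixture likelihoods of the first $j$ blocks. It is the likelihood of a model that draws a new kernel in each block. So for every policy,
\begin{equation}\label{eq:norm}
\sum_{h_{jn}}\mu(s_0)\Big(\prod_{t<jn}\pi_t(a_t|h_t)\Big)Q_j\le1.
\end{equation}

\begin{lemma}\label{lem:mix}
The length $n$ can be chosen so that every block of transitions in $\cE$, with count vector $N$ and surplus $\delta$, has the following properties.
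\begin{enumerate}
\item[(i)] For every sub-stochastic kernel $q$, we have $\mathsf q\ge e^{-\epsilon n}\prod q(s_{t+1}|s_t,a_t)$.
\item[(ii)] Let $\ell\in K$ and $\theta\in\Theta(\ell)$. If the actions follow a minimizer $\Delta$ in \eqref{eq:J}, then
\[
\log\mathsf q-\ip\ell N+\theta\delta\ge(\eta-2\epsilon)n.
\]
\end{enumerate}
\end{lemma}

The third is a modification of $f(\ell)z^+-g(\ell)z^-$. We smooth the kink at $z=0$ only where it is concave, and we preserve convexity in $\ell$. For $w>0$ let $\chi(z):=[(w-|z|)^+]^2/(4w)$ and
\[
\psi(z,\ell):=f(\ell)\,[z^++\chi(z)]-g(\ell)\,[z^-+\chi(z)]+[f(\ell)-g(\ell)]^+\,[\chi(0)-\chi(z)].
\]
For fixed $w$,
\begin{equation}\label{eq:psiclose}
\big|\psi(z,\ell)-f(\ell)z^++g(\ell)z^-\big|\le C\qquad\text{on }\R\times K.
\end{equation}
Let $\theta(z,\ell)$ be the right derivative of $\psi$ in $z$.

\begin{lemma}\label{lem:smooth}
The function $\psi$ is convex in $\ell$, and $\theta(z,\ell)\in\Theta(\ell)$. There is a constant $B$, independent of $w$, such that for all $z,\delta\in\R$ the map $\ell\mapsto\psi(z+\delta,\ell)-\psi(z,\ell)$ is $B|\delta|$-Lipschitz on $K$ in the Euclidean norm, and
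\[
\psi(z+\delta,\ell)-\psi(z,\ell)\ge\theta(z,\ell)\,\delta-B\delta^2/w,\qquad\ell\in K.
\]
\end{lemma}

Fix $w:=[(B+1)^2+B]\,n/\epsilon$. At time $jn$ define the potential $F_j$ and the \emph{reserve} $G_j$ by
\begin{align*}
F_j(\ell)&:=-\ip{\ell}{N_{jn}}+\psi(Z_{jn},\ell)+w\|\ell\|_2^2,\\
G_j&:=\min_{\ell\in K}F_j(\ell)+\log Q_j-(\eta-4\epsilon)jn.
\end{align*}

\SetAlgorithmName{Policy}{policy}{List of Policies}
\begin{algorithm}[ht]
\caption{A guard block starting at time $jn$}\label{pol:guard}
\DontPrintSemicolon
\KwIn{profile pair $(f,g)$; set $K$; block length $n$; width $w$; counts $N_{jn}$; surplus $Z_{jn}$.}
Let $\ell_j$ minimize $F_j$ over $K$\tcp*{least favorable mixture}
Set $\theta_j\gets\theta(Z_{jn},\ell_j)$\tcp*{risk aversion}
Let $\Delta_j$ minimize $\spr(M_\Delta^{\theta_j,\ell_j})$\tcp*{risk-sensitive policy}
Follow $\Delta_j$ for $n$ steps\;
\end{algorithm}

We call a policy \emph{guarded} if it plays the guard block of Policy~\ref{pol:guard} whenever $G_j<0$. In other blocks it may act arbitrarily. This freedom will be used in Section~\ref{sec:RL}.

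\subsection{Shortfall Analysis}

\begin{proposition}\label{prop:guard}
On every path, a guard block increases the reserve by at least $\epsilon n$. Moreover, there is a constant $C$ such that every guarded policy satisfies
\[
W_T^\ell(Z_T\le0)\le Ce^{-(\eta-5\epsilon)T}\qquad\text{for all }\ell\in\cL,\ T\ge0\text{ and }\mu.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:guard}]
Consider a guard block starting at $jn$, with counts $N$ and surplus $\delta$. Then $\|N\|_2\le n$ and $|\delta|\le n$, so $F_{j+1}-F_j$ is $(B+1)n$-Lipschitz on $K$. Strong convexity gives $F_j(\ell)\ge F_j(\ell_j)+w\|\ell-\ell_j\|_2^2$. For every $\ell\in K$, it follows that
\[
F_{j+1}(\ell)\ge F_{j+1}(\ell_j)+w\|\ell-\ell_j\|_2^2-(B+1)n\|\ell-\ell_j\|_2\ge F_{j+1}(\ell_j)-\frac{(B+1)^2n^2}{4w}.
\]
By Lemma~\ref{lem:smooth} and the choice of $w$,
\[
\min_KF_{j+1}-\min_KF_j\ge-\ip{\ell_j}{N}+\theta_j\delta-\epsilon n.
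\]
Since $\theta_j\in\Theta(\ell_j)$, Lemma~\ref{lem:mix}(ii) gives $G_{j+1}-G_j\ge(\eta-3\epsilon)n-(\eta-4\epsilon)n=\epsilon n$.

In an arbitrary block, $|F_{j+1}-F_j|$ is bounded on $K$ by a constant. Also $\log\mathsf q$ is bounded below, by Lemma~\ref{lem:mix}(i) with the uniform kernel. So one block lowers the reserve by at most a constant. Since $G_0$ is a constant, a guarded policy keeps $G_j\ge-C$ for all $j$, on every history that it can generate.

Fix $T$ and let $j=\lfloor T/n\rfloor$. If $Z_T\le0$, then $Z_{jn}\le n$. On the latter event, \eqref{eq:psiclose} and $g\ge0$ give $\psi(Z_{jn},\ell')\le C$ for all $\ell'\in K$. The bound on the reserve then implies
\[
\ip{\ell'}{N_{jn}}\le\log Q_j-(\eta-4\epsilon)jn+C,\qquad\ell'\in K.
\]
By Lemma~\ref{lem:dom}, on the same event,
\[
e^{\ip{\ell}{N_{jn}}}\le Ce^{-(\eta-5\epsilon)jn}\,Q_j,\qquad\ell\in\cL.
\]
Sub-stochasticity gives $W_T^\ell(Z_T\le0)\le W_{jn}^\ell(Z_{jn}\le n)$. Summing the last display over histories and using \eqref{eq:norm} completes the proof.
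\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:profile}}\label{sec:proofmain}

\begin{proof}
Proposition~\ref{prop:upper} and $V^*\ge0$ give $I(\mu,\PiH,\cP)\le V^*$. Conversely, take a pair with $\eta:=V(f,g)\ge\max\{V^*-\epsilon,0\}$ and play guard blocks forever. This policy is deterministic and guarded. Proposition~\ref{prop:guard} with $\ell=\log p$ gives the uniform bound with exponent $V^*-6\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows.

For the corollary, adding a constant to $b$ shifts both sides equally, so assume $b\le0$. The vector $\ell_p:=\log p+b(p)\one$ is then the logarithm of a sub-stochastic kernel with support $\cE$, and $W_T^{\ell_p}=e^{b(p)T}E_\mu^{\pi,p}$. Thus $B_{\ell_p}<\infty$ whenever $\eta<I(\mu,\pi,p)-b(p)$. The proofs of Propositions~\ref{prop:upper} and~\ref{prop:guard} use no other property of the generators of $\cL$, so they apply with $\ell_p$ in place of $\log p$.
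\end{proof}

\section{Shortfall Exponents of Robust Optimal and Online RL Policies}\label{sec:RL}

We now ask how reliable a policy can be if it must also be optimal on average. Let $\gamma$ stand for one of the two benchmarks $\gamma_p\equiv\alpha^*$ and $\gamma_p=\alpha_p$, and put
\[
\Pi_\gamma:=\Big\{\pi\in\PiH:\ \liminf_{T\to\infty}\frac1T\,E_\mu^{\pi,p}\sum_{t<T}r(X_t,A_t)\ge\gamma_p\ \text{ for all }p\in\cP\text{ and }\mu\Big\}.
\]
By \cite{WS}, the first benchmark gives the robust optimal policies. The second gives the policies with sublinear expected regret for the reward $r$, which we call online RL policies.

\subsection{The Constrained Formula}

Let $\cO_p$ be the set of stationary state-action distributions of $p$. These are the probability vectors $x$ on $S\times A$ with $\sum_ax(s',a)=\sum_{s,a}x(s,a)p(s'|s,a)$ for all $s'$. Under weak communication, $\alpha_p=\max_{x\in\cO_p}\ip xr$ \cite{Puterman}. Define
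\begin{align*}
\KL_x(p\|\ell)&:=\sum_{(s,a,s')\in\cE}x(s,a)\,p(s'|s,a)\big[\log p(s'|s,a)-\ell(s,a,s')\big]\ \ge0,\\
U_\gamma(f)&:=\inf_{p\in\cP}\ \sup_{x\in\cO_p:\,\ip xr\ge\gamma_p}\ \inf_{\ell\in\cL}\Big\{\KL_x(p\|\ell)+f(\ell)\big[\ip xr-c\big]\Big\}.
\end{align*}
The expression in braces adds the rate at which typical play under $p$ gathers evidence against $\ell$ to the rate at which it builds surplus, priced at $f(\ell)$.

\begin{theorem}\label{thm:RL}
Suppose that Assumption~\ref{as:main} holds, $\cP$ is compact and $c<\alpha^*$. For either benchmark $\gamma$ and every $\mu$,
\[
I(\mu,\Pi_\gamma,\cP)=\sup_{(f,g)}\min\{V(f,g),\,U_\gamma(f)\},
\]
where the supremum is over profile pairs. It is approached by deterministic policies in $\Pi_\gamma$, with bounds that are uniform as in Theorem~\ref{thm:main}.
\end{theorem}

If $\cP=\{p\}$, Jensen's inequality gives $J(\theta,\log p)\le\theta(\alpha_p-c)$. Then $U_\gamma(f)\ge V(f,g)$, and average-reward optimality is free. With two kernels it need not be.

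\begin{example}[Robust Optimality Conflicts with Reliability]\label{ex:conflict}
Let $S=\{-1,1,4\}$, $r(y)=(y+1)/5$, $c=1/5$, $\beta\ge2$ and $\cP=\{p,p'\}$. Under both kernels, action 1 leads to $-1$ or $4$ with probability $1/2$ each. Action 2 has the following laws on $(-1,1,4)$:
\[
p:\ \big(e^{-8\beta},\ 1-2e^{-8\beta},\ e^{-8\beta}\big),\qquad
p':\ \big(e^{-5\beta},\ e^{-8\beta},\ 1-e^{-5\beta}-e^{-8\beta}\big).
\]
For action 2, the mean of $e^{-4\beta y}$ under $p$ and the mean of $e^{-\beta y}$ under $p'$ are both at most $3e^{-4\beta}$. Always playing action 2 therefore achieves an exponent of at least $4\beta-\log3$.

Here $\alpha^*=\alpha_p=1/2$, and any $x\in\cO_p$ with this gain uses only action 1. Such an $x$ has $\KL_x(p\|\log p')=0$. Writing $f(\log p')=5\beta\vartheta$, we obtain $U_\gamma(f)\le3\beta\vartheta/2$. Keeping only the outcome $-1$ in \eqref{eq:Jbandit} gives $V(f,g)\le\beta(5-\vartheta)$. The smaller of these bounds never exceeds $3\beta$. So for both benchmarks,
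\[
I(\mu,\Pi_\gamma,\cP)\le3\beta<4\beta-\log3\le I(\mu,\PiH,\cP).
\]
\end{example}

\subsection{Proof of Theorem~\ref{thm:RL}}

Let $\hat x_T$ be the empirical distribution of the first $T$ state-action pairs. For a profile $f$ and $\eta\ge0$, define the compact convex sets
\[
\cX_p:=\Big\{x\in\cO_p:\ \ip xr\ge\gamma_p,\quad\KL_x(p\|\ell)+f(\ell)\big[\ip xr-c\big]\ge\eta\ \text{ for all }\ell\in\cL\Big\}.
\]
We need a learner that steers $\hat x_T$ towards $\cX_p$. It is constructed in Appendix~\ref{app:learn}.

\begin{lemma}\label{lem:learn}
Suppose $\cP$ is compact and $\cX_p\ne\varnothing$ for every $p\in\cP$. There is a deterministic policy $\hat\pi$ under which $\operatorname{dist}(\hat x_T,\cX_p)\to0$ almost surely, for every $p\in\cP$ and every initial state.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:RL}]
Taking $f=g=0$ and $\eta=0$ shows that the right side is nonnegative and, by Lemma~\ref{lem:learn}, that $\Pi_\gamma$ contains a deterministic policy. It therefore suffices to consider positive levels $\eta$.

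\medskip\noindent\textbf{Upper bound.}
Let $\pi\in\Pi_\gamma$ and $0<\eta<\inf_pI(\mu,\pi,p)$. Take $(f,g)$ from Proposition~\ref{prop:upper}. We show that $U_\gamma(f)\ge\eta$.

Fix $p\in\cP$, write $E=E_\mu^{\pi,p}$, and let $x$ be a limit point of $\bar x_T:=E\hat x_T$. Then $x\in\cO_p$ and $\ip xr\ge\gamma_p$. For $\ell\in\cL$ and $\theta>f(\ell)$, Jensen's inequality gives
\[
\log W_T^\ell\big[e^{-\theta Z_T^+}\big]=\log E\,e^{\ip{\ell-\log p}{N_T}-\theta Z_T^+}\ge-T\KL_{\bar x_T}(p\|\ell)-\theta\,EZ_T^+.
\]
By \eqref{eq:extra}, the left side is at most $-\eta T+O(1)$. Also $EZ_T^-\le T\,P_\mu^{\pi,p}(Z_T\le0)=o(T)$, so $EZ_T^+=T[\ip{\bar x_T}{r}-c]+o(T)$. Divide by $T$, pass to the limit along the subsequence, and let $\theta\downarrow f(\ell)$. This gives $x\in\cX_p$, as required.

\medskip\noindent\textbf{Lower bound.}
Let $0<\eta<\min\{V(f,g),U_\gamma(f)\}$ and $0<\epsilon<\eta/5$. Every $\cX_p$ is nonempty, so Lemma~\ref{lem:learn} provides $\hat\pi$. With the objects of Section~\ref{sec:policy}, define $\pi$ by repeating two phases for $k=1,2,\dots$:
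\begin{enumerate}
\item Play guard blocks until a block boundary at which $G_j\ge k$ and $Z_{jn}\ge0$.
\item Run a fresh copy of $\hat\pi$ until a block boundary at which $G_j<0$.
\end{enumerate}
This policy is deterministic and guarded, so Proposition~\ref{prop:guard} gives the uniform bound with exponent $\eta-5\epsilon>0$. It remains to prove that $\pi\in\Pi_\gamma$.

Fix $p$ and $\mu$. By the Borel--Cantelli lemma, almost surely $Z_T>0$ for all large $T$. Each guard block adds at least $\epsilon n$ to the reserve. Hence every guard phase ends almost surely.

Next consider a copy of $\hat\pi$ that is never stopped, with $N_T$ and $Z_T$ counted from its start. The martingale strong law gives $N_T(s,a,s')=T\hat x_T(s,a)p(s'|s,a)+o(T)$. Since $K$ is compact and $f$ is bounded on it, Lemma~\ref{lem:learn} implies that almost surely
\begin{equation}\label{eq:drift}
\liminf_{T\to\infty}\frac{Z_T}{T}\ge\gamma_p-c>0,\qquad
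\liminf_{T\to\infty}\frac1T\min_{\ell\in K}\big\{\ip{\log p-\ell}{N_T}+f(\ell)Z_T\big\}\ge\eta.
\end{equation}
For $z\ge0$ and $\ell\in K$, \eqref{eq:psiclose} gives $\psi(z+\delta,\ell)-\psi(z,\ell)\ge f(\ell)\delta-C(1+\delta^-)$. Combine this with Lemma~\ref{lem:mix}(i) for $q=p$. Throughout the $k$th run of $\hat\pi$, the reserve is then at least $k-Y$, where
\[
Y:=\sup_{i\ge0}\ \max_{\ell\in K}\Big\{C(1+Z_{in}^-)+(\eta-3\epsilon)in-\ip{\log p-\ell}{N_{in}}-f(\ell)Z_{in}\Big\}.
\]
By \eqref{eq:drift}, $Y<\infty$ almost surely. Given that the $k$th run starts, it ends with probability at most $\max_sP_s^{\hat\pi,p}(Y>k)$, which tends to zero as $k\to\infty$. So almost surely some run lasts forever. The lower limit of the average reward is then at least $\gamma_p$ almost surely, and Fatou's lemma gives $\pi\in\Pi_\gamma$.
\end{proof}

\appendix
\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
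\begin{proof}
Let $\lambda:=e^{-J(\theta,\ell)}$, which is positive by \eqref{eq:Jdown}. For $u\ge0$ put
\[
\mathcal Bu(s):=\min_a\ e^{-\theta[r(s,a)-c]}\sum_{s'}e^{\ell(s,a,s')}u(s').
\]
For $\delta>0$, apply Brouwer's theorem on the simplex to the normalization of $u\mapsto\mathcal Bu+\delta\one$. This gives $u_\delta>0$ and $\lambda_\delta$ with $\mathcal Bu_\delta+\delta\one=\lambda_\delta u_\delta$. The minimizing actions form a policy $\Delta$ with $M_\Delta^{\theta,\ell}u_\delta\le\lambda_\delta u_\delta$. Hence $\lambda_\delta\ge\spr(M_\Delta^{\theta,\ell})\ge\lambda$.

The numbers $\lambda_\delta$ stay bounded as $\delta\to0$. Along a subsequence we obtain $u$ in the simplex and $\lambda'\ge\lambda$ with $\mathcal Bu=\lambda'u$. The zero set $D$ of $u$ satisfies $\Pre(D)=D$ and $D\ne S$. By indecomposability, $u>0$.

The inequality $\mathcal Bu\ge\lambda u$ holds with the minimum replaced by any action, and hence by any randomized action. Iterating gives $W_n^\ell[e^{-\theta Z_n}u(X_n)]\ge\lambda^n\min u$. Take $\kappa=\min u/\max u$.
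\end{proof}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
\begin{proof}
Map each $\ell$ in the relative interior $\operatorname{ri}\cL$ to $\lfloor-2\ell/\epsilon\rfloor\in\mathbb Z_{\ge0}^\cE$, rounding coordinatewise. Dickson's lemma \cite{Dickson} states that every subset of $\mathbb Z_{\ge0}^d$ has finitely many minimal elements. Choose preimages $\ell^{(1)},\dots,\ell^{(m)}$ of the minimal elements of the image. Every $\ell\in\operatorname{ri}\cL$ then satisfies $\ell\le\ell^{(i)}+\frac\epsilon2\one$ for some $i$. Since $\operatorname{ri}\cL$ is dense in $\cL$, the set $K:=\conv\{\ell^{(1)},\dots,\ell^{(m)}\}$ has the domination property. It is a compact subset of $\operatorname{ri}\cL$. A finite convex function on $\cL$ is Lipschitz on every such subset \cite[Theorem 10.4]{Rock}, and this applies to $f$ and $-g$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
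\begin{proof}
Suppose a row $(s,a)$ is used $m$ times in the block, with successor counts $(m_{s'})$. By the Dirichlet integral, its factor in $\mathsf q$ is
\[
\binom{m+|S|-1}{|S|-1}^{-1}\frac{\prod_{s'}m_{s'}!}{m!}\ \ge\ (n+1)^{-|S|}\prod_{s'}q(s'|s,a)^{m_{s'}}
\]
for any sub-stochastic $q$. Here we used that a multinomial probability is at most one. Multiplying over rows gives
\begin{equation}\label{eq:redundancy}
\mathsf q\ge(n+1)^{-|S|^2|A|}\prod_tq(s_{t+1}|s_t,a_t).
\end{equation}

In the setting of (ii), write $M=M_\Delta^{\theta,\ell}$ and $\rho=e^{-\eta+\epsilon}$. Since $J(\theta,\ell)\ge\eta$, we have $\spr(M/\rho)\le e^{-\epsilon}$. The vector
\[
u:=\sum_{k\ge0}(M/\rho)^k\one=(\mathrm{Id}-M/\rho)^{-1}\one
\]
satisfies $u\ge\one$ and $Mu\le\rho u$. The entries of $M$ are bounded uniformly over $\ell\in K$ and $\theta\in\Theta(\ell)$, and $|\det(\mathrm{Id}-M/\rho)|\ge(1-e^{-\epsilon})^{|S|}$. Cramer's rule therefore gives $u\le\bar u\one$, with $\bar u$ independent of $\ell$, $\theta$, $\Delta$ and $n$.

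Define a sub-stochastic kernel by $q(s'|s,\Delta(s)):=M(s,s')u(s')/(\rho u(s))$, with the other rows arbitrary. Its product along the block is at least $e^{\ip\ell N-\theta\delta}\rho^{-n}/\bar u$. Choose $n$ with $\log\bar u+|S|^2|A|\log(n+1)\le\epsilon n$. Both claims now follow from \eqref{eq:redundancy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
The functions $f$, $-g$ and $(f-g)^+$ are convex, and they are Lipschitz on $K$. Their coefficients in $\psi$ are nonnegative and $1$-Lipschitz in $z$. This proves convexity in $\ell$ and the Lipschitz bound.

Fix $\ell$ and omit it from the notation. If $f\ge g$, then
\[
\psi(z)=\max\{fz,gz\}+(f-g)\chi(0).
\]
This function is convex in $z$, with right derivative in $\{f,g\}$. The required inequality holds without the quadratic term.

If $f<g$, then $\psi(z)=gz-(g-f)\zeta(z)$, where $\zeta(z):=z^++\chi(z)$. On $[-w,w]$ we have $\zeta(z)=(z+w)^2/(4w)$, and elsewhere $\zeta(z)=z^+$. So $\zeta'$ takes values in $[0,1]$ and is $1/(2w)$-Lipschitz. Hence $\psi'\in[f,g]$ and
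\[
\psi(z+\delta)-\psi(z)\ge\psi'(z)\delta-(g-f)\delta^2/(4w).
\]
Since $g$ is bounded on $K$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
\begin{proof}
A \emph{mode} $m=(\Delta,R)$ is a policy $\Delta:S\to A$ together with one of its recurrent classes $R$. Because the support is common, the finite set of modes does not depend on $p$. The stationary state-action distribution $x_p^m$ of a mode is continuous in $p\in\cP$.

Every $x\in\cO_p$ is a convex combination of the $x_p^m$. Indeed, choose an action of positive $x$-mass at each state of positive $x$-mass. These states form a closed set under the chosen actions, so they contain a recurrent class. Subtract the largest multiple of the corresponding $x_p^m$ that leaves a nonnegative vector. The balance equations still hold and the support has shrunk, so induction applies.

Let $\mathcal U$ be the set of state-action pairs used by some mode. Then $\cO_p$, $\gamma_p$ and $\cX_p$ depend on $p$ only through its rows in $\mathcal U$. Also $\alpha_p=\max_m\ip{x_p^m}{r}$ is continuous. Every constraint defining $\cX_p$ is thus closed in $(p,x)$, and $p\mapsto\cX_p$ has a closed graph.

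The policy $\hat\pi$ works in rounds. At the start of round $k$, it chooses $p_k\in\cP$ closest to the empirical transition frequencies on the rows in $\mathcal U$, treating unvisited rows as uniform. It then selects a convex combination
\[
x_k=\sum_m\omega_k(m)\,x_{p_k}^m\in\cX_{p_k}.
\]
For each mode $m=(\Delta,R)$ in turn, it moves to $R$ using \eqref{eq:reach} and follows $\Delta$ for $\lceil k\omega_k(m)+\sqrt k\rceil$ steps. The round lasts $k+O(\sqrt k)$ steps.

Fix the true kernel $p$. In every sufficiently late round, each pair in $\mathcal U$ is visited with conditional probability bounded away from zero. So almost surely each is visited infinitely often, and $p_k\to p$ on the rows in $\mathcal U$. Compactness of $\cP$ and the closed graph give $\operatorname{dist}(x_k,\cX_p)\to0$.

A mode is a finite irreducible chain. By the Poisson equation and Azuma's inequality, its visit counts in round $k$ differ from their stationary values by more than $k^{3/4}$ with probability summable in $k$. Almost surely, therefore, the vector of visit counts in round $k$ equals
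\[
k\sum_m\omega_k(m)\,x_p^m+o(k)=kx_k+o(k).
\]
The set $\cX_p$ is convex, and the current round is a vanishing fraction of the elapsed time. Hence $\operatorname{dist}(\hat x_T,\cX_p)\to0$.
\end{proof}

\end{document}
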